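# A Short Proof of the Asymptotic Normality of a Resubstitution Error Estimate

Claude

*Autonomous unpublished manuscript*

**Summary:** We give an elementary proof that the resubstitution error estimate of the partitioning rule, centered at its mean, is asymptotically normal. The assumptions are that the two a posteriori probabilities differ almost surely, and that the cells meeting any given ball shrink and are $o(n)$ in number. No density is needed, and the cells may have any shape. This is the main theorem of Györfi and Horváth (1998) under weaker conditions and with one necessary correction: the limit variance is $L^*(1-L^*)$, not the printed $L^*/2$, where $L^*$ is the Bayes error.

**Key Words:** resubstitution, partitioning classification rule, central limit theorem, Efron–Stein inequality

## 1. Introduction

Consider a pair $(X,Y)$ with values in $\mathcal R^d\times\{0,1\}$ and independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of it. Write $\mu$ for the law of $X$, and put

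$$D(x)=\mathbf P\{Y=0|X=x\}-\mathbf P\{Y=1|X=x\}=\mathbf E\{1-2Y|X=x\}.$$

The Bayes rule and its error probability are

$$g^*(x)=I_{\{D(x)<0\}},\qquad L^*=\mathbf P\{g^*(X)\ne Y\}=\tfrac12\left(1-\mathbf E|D(X)|\right).$$

For each $n$, fix a finite or countable Borel partition $\mathcal P_n=\{A_{nj}\}$ of $\mathcal R^d$. The cell containing $x$ is $A_n(x)$, and the number of cells meeting a set $S$ is $m_n(S)$. The partitioning rule $g_n$ takes a majority vote in each cell among the first $n$ observations, with ties going to $0$. Its resubstitution error estimate is

$$\hat L_n=\frac1n\sum_{i=1}^n I_{\{g_n(X_i)\neq Y_i\}}=\frac1n\sum_j\min\{N^0_{nj},N^1_{nj}\},\tag{1}$$

where $N^y_{nj}$ counts the indices $i\le n$ with $X_i\in A_{nj}$ and $Y_i=y$. The least error probability of a rule that is constant on the cells is

$$R_n^*=\frac12\Big(1-\sum_j|\tau(A_{nj})|\Big),\qquad\text{where }\ \tau(A)=\int_A D\,d\mu .$$

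## 2. Asymptotic Normality

Bounds on the mean and variance of $\hat L_n$ can be found in Sec. 23.2 of Devroye, Györfi and Lugosi (1996). Its limit law was studied by Györfi and Horváth (1998), and that of the deleted estimate by Horváth (1999). We prove the following form of the main result, Theorem 1, of Györfi and Horváth.

**Theorem 1** *Suppose that $\mathbf P\{D(X)=0\}=0$, and that every ball $S$ about the origin satisfies*

$$\lim_{n\to\infty}\ \sup_{j:\,A_{nj}\cap S\ne\emptyset}\operatorname{diam}(A_{nj})=0\tag{2}$$

*and*

$$\lim_{n\to\infty}\frac{m_n(S)}{n}=0.\tag{3}$$

*Then*

$$n^{1/2}\big(\hat L_n-\mathbf E\hat L_n\big)\xrightarrow{\mathcal D}N\big(0,L^*(1-L^*)\big),$$

*where $N(0,0)$ is the point mass at $0$.*

**Theorem 2** *Keep the assumptions of Theorem 1. Suppose also that, for some $c>0$,*

$$|\tau(A_{nj})|\ge c\,\mu(A_{nj})\quad\text{for all } n,j,\tag{4}$$

*and that*

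$$\lim_{n\to\infty}n^{1/2}\sum_j\min\{\mu(A_{nj}),1/n\}=0.\tag{5}$$

*Then*

$$n^{1/2}\big(\hat L_n-R_n^*\big)\xrightarrow{\mathcal D}N\big(0,L^*(1-L^*)\big).$$

**Remark 1.** Györfi and Horváth assume $\mathbf P\{D(X)=0\}=0$, condition (2), and $m_n(S)^2/n\to0$. They further require a density for $X$, rectangular cells with a bound on the side ratios, and $n\lambda(A_n(x))/\log n\to\infty$, with $\lambda$ denoting Lebesgue measure. Theorem 1 therefore covers all of their cases, and their centering sequence $C_n$ can be taken to be $\mathbf E\hat L_n$. For cubes of side $h_n\to0$, it needs $nh_n^d\to\infty$ in place of $nh_n^{2d}\to\infty$.

**Remark 2.** The limit variance printed in that paper, $L^*/2$, is incorrect. The assumptions force $L^*<1/2$, so $L^*(1-L^*)>L^*/2$ whenever $L^*>0$. No other deterministic centering can help, since a shift preserves the modulus of the characteristic function. Example 1 below confirms the corrected value independently of Theorem 1.

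The slip occurs in their Proposition 1. If a Gaussian pair has variances $\rho_0^2$ and $1$ and covariance $\gamma_0$, then the conditional variance of the first coordinate given the second is $\rho_0^2-\gamma_0^2$, whereas $\rho_0^2-\gamma_0$ is used there. For the statistic $1-2\hat L_n$ they find $\rho_0^2=1$ and $\gamma_0=1-2L^*$. Restoring the square gives $4L^*(1-L^*)$, in agreement with Theorem 1.

**Remark 3.** Condition (5) holds if $\mu$ is concentrated on a ball $S$ with $m_n(S)^2/n\to0$. The second theorem of Györfi and Horváth asserts the centering at $R_n^*$ without (5). Example 2 shows that this can fail, whatever the value of the limit variance.

## 3. Proof of Theorem 1

Györfi and Horváth Poissonize the sample, compute the limiting variance and covariance of the cell sums, verify Lyapunov's condition, and return to a fixed sample size by a theorem of Beirlant and Mason (1995). We avoid all these steps by comparing $\hat L_n$ with the empirical error of the Bayes rule,

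$$L_n^*=\frac1n\sum_{i=1}^n I_{\{g^*(X_i)\ne Y_i\}}.$$

The count $nL_n^*$ is binomial. A new observation changes $n\hat L_n$ and $nL_n^*$ by the same amount whenever the Bayes decision at that point already has a strict majority in its cell. The Efron–Stein inequality, proved as Lemma 1 below, turns this observation into a variance bound.

Applying that inequality to the difference between a statistic and a sum of independent terms is a known device. We borrow it from del Barrio and Loubes (2019), who use it for transportation costs. Related arguments appear in Bayle, Bayle, Janson and Mackey (2020) for cross-validation and in Kim and Kwon (2026) for the adversarial training risk.

Let

$$T_n=\sum_{i=1}^{n-1}(1-2Y_i)I_{\{X_i\in A_n(X_n)\}}$$

be the lead of label $0$ among the other observations in the cell of $X_n$.

**Proposition 1** *For any distribution of $(X,Y)$, any partition $\mathcal P_n$ and any $n\ge2$,*

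$$n\,Var(\hat L_n-L_n^*)\le\mathbf P\{D(X_n)T_n\le0\}.$$

**Proof.** Let $W=n\hat L_n-nL_n^*$. Let $W_i$ be the same difference of error counts for the sample without $(X_i,Y_i)$, still using the partition $\mathcal P_n$.

Among the first $n-1$ observations, suppose that the cell $A_n(X_n)$ contains $a$ with label $Y_n$ and $b$ with the opposite label. Since $\min\{a+1,b\}-\min\{a,b\}=I_{\{a<b\}}$, formula (1) gives

$$W-W_n=I_{\{a<b\}}-I_{\{g^*(X_n)\ne Y_n\}}.$$

If $D(X_n)T_n>0$, then $g^*(X_n)$ is the strict majority label of these $a+b$ observations, so the two indicators are equal. Hence $(W-W_n)^2\le I_{\{D(X_n)T_n\le0\}}$. By Lemma 1 and symmetry,

$$Var(W)\le n\,\mathbf E(W-W_n)^2\le n\,\mathbf P\{D(X_n)T_n\le0\}.\qquad\square$$

**Proof of Theorem 1.** We show that the bound in Proposition 1 tends to zero. This is the usual consistency argument for partitioning rules (cf. Theorem 6.1 in Devroye, Györfi and Lugosi (1996)), which we give in full.

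The cells of $\mu$-measure zero form a null set and are ignored. For a bounded measurable $\varphi$, let $\bar\varphi_n(x)$ be its $\mu$-average over $A_n(x)$. Put

$$V_n=\frac{T_n}{(n-1)\mu(A_n(X_n))}.$$

Given $X_n=x$, the summands of $T_n$ are i.i.d. with mean $\tau(A_n(x))$ and second moment $\mu(A_n(x))$. So $V_n$ has conditional mean $\bar D_n(x)$ and conditional variance at most $1/((n-1)\mu(A_n(x)))$. For any ball $S$ about the origin, (3) yields

$$\mathbf E\left\{(V_n-\bar D_n(X_n))^2I_{\{X_n\in S\}}\right\}\le\sum_j\frac{\mu(A_{nj}\cap S)}{(n-1)\mu(A_{nj})}\le\frac{m_n(S)}{n-1}\to0.$$

As $\mu(S)$ can be made arbitrarily close to $1$, we have $V_n-\bar D_n(X_n)\to0$ in probability.

Next, let $\|\cdot\|$ be the norm of $L_1(\mu)$. If $\varphi$ is bounded and continuous, then $\|\bar\varphi_n-\varphi\|\to0$ by (2) and dominated convergence. Averaging over cells does not increase the norm, so

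$$\|\bar D_n-D\|\le2\|D-\varphi\|+\|\bar\varphi_n-\varphi\|.$$

Such functions $\varphi$ are dense in $L_1(\mu)$, whence $\|\bar D_n-D\|\to0$.

Together these facts give $V_n-D(X_n)\to0$ in probability. Since $V_n$ has the sign of $T_n$, for every $\epsilon>0$,

$$\mathbf P\{D(X_n)T_n\le0\}\le\mathbf P\{|D(X)|\le\epsilon\}+\mathbf P\{|V_n-D(X_n)|>\epsilon\}.$$

Let $n\to\infty$ and then $\epsilon\to0$. Because $\mathbf P\{D(X)=0\}=0$, the left side tends to zero. Proposition 1 now shows that

$$n^{1/2}(\hat L_n-\mathbf E\hat L_n)-n^{1/2}(L_n^*-L^*)\to0\quad\text{in mean square.}$$

Since $nL_n^*$ is binomial$(n,L^*)$, the de Moivre–Laplace theorem completes the proof. $\square$

**Lemma 1** *(Efron and Stein (1981), Steele (1986)) Let $W$ be a bounded measurable function of independent random variables $\xi_1,\ldots,\xi_n$, and let $W_i$ be a bounded measurable function of $(\xi_k)_{k\ne i}$. Then*

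$$Var(W)\le\sum_{i=1}^n\mathbf E(W-W_i)^2.$$

**Proof.** We recall the standard argument. Write $\mathbf E_i$ for conditional expectation given $\xi_1,\ldots,\xi_i$, and put $U_i=\mathbf E_i(W-W_i)$. Independence gives $\mathbf E_iW_i=\mathbf E_{i-1}W_i$, so $\mathbf E_iW-\mathbf E_{i-1}W=U_i-\mathbf E_{i-1}U_i$. These martingale differences are orthogonal, and therefore

$$Var(W)=\sum_{i=1}^n\mathbf E(U_i-\mathbf E_{i-1}U_i)^2\le\sum_{i=1}^n\mathbf EU_i^2\le\sum_{i=1}^n\mathbf E(W-W_i)^2.\qquad\square$$

## 4. Proof of Theorem 2 and two examples

**Proof of Theorem 2.** Put $\tau_n(A)=\frac1n\sum_{i=1}^n(1-2Y_i)I_{\{X_i\in A\}}$. Then

$$\mathbf E\tau_n(A)=\tau(A),\qquad Var(\tau_n(A))\le\mu(A)/n,\qquad\mathbf E|\tau_n(A)|\le\mu(A).$$

By (1), $\hat L_n=\frac12\big(1-\sum_j|\tau_n(A_{nj})|\big)$, so

$$R_n^*-\mathbf E\hat L_n=\frac12\sum_j\big(\mathbf E|\tau_n(A_{nj})|-|\tau(A_{nj})|\big).$$

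For $t>0$ and real $u$ we have $|u|-u\le(u-t)^2/(2t)$. This is trivial for $u\ge0$, and equivalent to $(u+t)^2\ge0$ for $u<0$. For a cell $A$ of positive measure, take $t=|\tau(A)|$ and $u=\tau_n(A)\operatorname{sign}\tau(A)$. Taking expectations and using (4),

$$0\le\mathbf E|\tau_n(A)|-|\tau(A)|\le\frac{\mu(A)}{2n|\tau(A)|}\le\frac1{2cn}.$$

The same difference is also at most $\mu(A)$. Hence, by (5),

$$0\le R_n^*-\mathbf E\hat L_n\le\frac12\sum_j\min\Big\{\mu(A_{nj}),\frac1{2cn}\Big\}=o(n^{-1/2}),$$

and Theorem 1 gives the result. $\square$

In both examples $d=1$, and $Y$ is independent of $X$ with $\mathbf P\{Y=1\}=p\in(0,1/2)$. The cells are the intervals $[j/k,(j+1)/k)$, $j\in\mathbb Z$, where $k=\lceil n^{1/4}\rceil$. Thus $D\equiv1-2p$, $g^*\equiv0$ and $R_n^*=L^*=p$. When $X$ has a density, all the conditions listed in Remark 1 hold.

**Example 1 (the variance).** Let $X$ be uniform on $[0,1)$. By Chebyshev's inequality, each of the $k$ cells $A\subset[0,1)$ satisfies

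$$\mathbf P\{\tau_n(A)\le0\}\le\frac{k}{n(1-2p)^2}.$$

Since $k^2/n\to0$, with probability tending to one all cells vote for $0$. On that event $n\hat L_n=\sum_{i=1}^nY_i$. The limit variance is therefore $p(1-p)$, which differs from $p/2$.

**Example 2 (the centering).** Let $X$ be standard Cauchy. Then (4) holds with strict inequality for any $0<c<1-2p$. By (1),

$$n(L_n^*-\hat L_n)=\sum_j(N^1_{nj}-N^0_{nj})^+,$$

which is at least the number of cells with $N^1_{nj}=1$ and $N^0_{nj}=0$. Taking expectations and using $(1-1/n)^{n-1}\ge1/e$, we get

$$R_n^*-\mathbf E\hat L_n\ge p\sum_j\mu(A_{nj})(1-\mu(A_{nj}))^{n-1}\ge\frac pe\sum_{j:\,\mu(A_{nj})\le1/n}\mu(A_{nj}).$$

Every cell contained in $[n^{3/8},\infty)$ has measure at most $n^{-1/4}n^{-3/4}=1/n$. These cells cover $[n^{3/8}+1,\infty)$, whose measure is asymptotic to $n^{-3/8}/\pi$. Thus $n^{1/2}(R_n^*-\mathbf E\hat L_n)\to\infty$, and by Theorem 1, $n^{1/2}(\hat L_n-R_n^*)\to-\infty$ in probability. So (5) cannot simply be omitted from Theorem 2.
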